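# Classical Confidence Intervals for Off-Policy Evaluation after Any Bandit Algorithm: Approach from Secret Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider *off-policy evaluation* (OPE) from the log of a bandit algorithm whose policies need not converge. Normal confidence intervals are currently obtained by reweighting the data, which lengthens them, or by redesigning the algorithm. We show that both can be avoided. It suffices to withhold slightly more than $\sqrt T$ of about $T$ rounds from the algorithm, by a secret rule that depends on their outcomes, and to give every round to the analyst. The martingale central limit theorem then holds without convergence of the variance, for every algorithm, and conditionally on everything the algorithm has seen. Under standard conditions on the nuisance estimators, the ordinary doubly robust interval is valid, and its variance is the i.i.d. efficiency bound at the realized average policy. The stopping time and the evaluation policy may be chosen from the displayed data. High-probability regret bounds are preserved up to a factor $1+o(1)$, and the threshold $\sqrt T$ is sharp. When nothing is withheld, non-normal limits can occur only on a null set of environments.

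## 1 Introduction

A bandit algorithm chooses its actions in response to earlier rewards, and its log is often reused to estimate the value of another policy. The usual estimators have martingale errors. However, the variance of the martingale can remain random and be correlated with the error itself. The $t$-statistic is then not asymptotically normal.

The literature offers three responses. The first is to assume that the design stabilizes (Lai and Wei, 1982), in which case i.i.d. estimators can be valid and efficient (Shen et al., 2026). The second is to reweight the scores until their variance is predictable. Kato (2020), our starting point, divides each score by a standard deviation estimated from evaluation data or by sample splitting. Related weights appear in Luedtke and van der Laan (2016), Hadad et al. (2021), Zhan et al. (2021), Bibaut et al. (2021), and Leiner et al. (2026). Such weights generally cost precision. The third is to modify a particular algorithm so that it becomes stable (Yan and Zhong, 2026; Halder et al., 2026).

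We take a different route, which we call *secret sample splitting*. Kato's split removes a fixed fraction of the rewards from the estimator. Ours removes a vanishing fraction from the algorithm. Since the removal depends on outcomes, it slightly biases what the algorithm sees. The bias is unknown to the algorithm and larger than the sampling error, so the algorithm cannot react to the sampling error. The bias disappears when the analyst restores the withheld rounds.

**Contributions and Organization of this Paper:** Sections 2 and 3 give the setting and review the difficulty. Section 4 contains four contributions, and Section 5 summarizes the procedure.

1. We prove a finite-sample conditional normal approximation for every algorithm, with no stability, overlap, or parametric assumption (Theorem 1).
2. We deduce that the i.i.d. doubly robust interval is valid at its i.i.d. length (Theorem 2).
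3. We bound the effect on the algorithm, treated as a black box, and show that the amount of withholding cannot be reduced in order (Theorems 3 and 4).
4. For logs collected without intervention, we show that the same interval is valid and shortest on average over every set of environments of positive measure (Theorem 5).

**Additional Related Work:** Averaging over a smooth prior is known to neutralize adaptivity. Woodroofe (1989) established this for sequentially designed linear models by applying Stein's identity to the posterior, and our Lemma 1 is a form of his argument. Related results are the almost-everywhere theory of Le Cam and Yang (2000) and the Bernstein–von Mises theorem of Du et al. (2025). Theorem 5 is a semiparametric counterpart of these. Our main new step is to create the prior physically, by rejection sampling from an unknown environment, and then to cancel its effect with the rejected samples. This gives a frequentist guarantee at each fixed environment.

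Randomization has also been used against selection bias by Tian and Taylor (2018), Nie et al. (2018), and Neel and Roth (2018). These methods adjust the likelihood or require a private algorithm. Chen and Andrews (2023) show that, for unrestricted batched designs, optimal conditional inference uses only the last batch. After secret splitting, it can use the whole log. The role of the average policy in efficiency is studied by Kallus et al. (2021) and Li and Simchi-Levi (2026).

## 2 Problem Setting

### 2.1 Data Generating Process

Round $t$ has a Euclidean covariate $X_t$, an action $A_t\in\{1,\dots,K\}$, and a reward $Y_t=Y_t(A_t)\in[0,1]$. The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d. The *environment* consists of the covariate law $p$ and the reward kernel $P(\cdot\mid a,x)$, whose mean and variance are $f^*(a,x)$ and $v^*(a,x)$. A policy $\pi(a\mid x)$ induces a law $Q_\pi$ for the observation $O_t=(X_t,A_t,Y_t)$.

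### 2.2 Policy Updating

An *algorithm* has internal randomness $R$. At step $k$, it chooses a policy $\pi_k$ from $R$ and the observations $\tilde O_1,\dots,\tilde O_{k-1}$ displayed to it so far. It halts at a stopping time $\tau\le T$. Its *transcript* is

$$\mathcal H=\sigma(R,\tau,\tilde O_1,\dots,\tilde O_\tau).$$

In asymptotic statements, the algorithm may change arbitrarily with $T$.

Ordinarily, each step is one round. Under a *withholding scheme*, rounds are played with $\pi_k$ until the scheme displays one, which becomes $\tilde O_k$. A withheld round is logged but leaves the state of the algorithm unchanged. The scheme may use all rounds so far and private randomness, but it does not know the environment.

Let $n$ be the number of logged rounds and $k(t)$ the step containing round $t$. The average policies over steps and over rounds are

$$\tilde\pi=\frac1\tau\sum_{k\le\tau}\pi_k,\qquad \bar\pi=\frac1n\sum_{t\le n}\pi_{k(t)}.$$

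### 2.3 Off-Policy Evaluation

For an evaluation policy $\pi^{\mathrm e}$, which may be $\mathcal H$-measurable, the target is

$$\theta_0=\int\sum_a\pi^{\mathrm e}(a\mid x)f^*(a,x)\,p(dx).$$

With i.i.d. data from a policy $\pi$, the semiparametric variance bound is

$$\sigma^2(\pi)=\int\sum_a\frac{\pi^{\mathrm e}(a\mid x)^2v^*(a,x)}{\pi(a\mid x)}\,p(dx)+\mathrm{Var}_p\Big(\sum_a\pi^{\mathrm e}(a\mid X)f^*(a,X)\Big).$$

Let $\hat f$ estimate $f^*$, and let $\hat w$ estimate $\bar w=\pi^{\mathrm e}/\bar\pi$, with $0/0=0$. The ordinary doubly robust procedure uses the score

$$\hat\psi(x,a,y)=\sum_b\pi^{\mathrm e}(b\mid x)\hat f(b,x)+\hat w(a,x)\{y-\hat f(a,x)\}.$$

Let $\hat\theta$ and $\hat\sigma^2$ be the empirical mean and variance of $\hat\psi$ over all $n$ rounds. With $z_\alpha=\Phi^{-1}(1-\alpha/2)$, define

$$Z_T=\sqrt n\,(\hat\theta-\theta_0)/\hat\sigma,\qquad \mathrm{CI}_T=\hat\theta\pm z_\alpha\hat\sigma/\sqrt n. \tag{1}$$

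**Notations:** We write $Qg=\int g\,dQ$ and $\|g\|_Q^2=Qg^2$. Put $Q_k=Q_{\pi_k}$, $\tilde Q=Q_{\tilde\pi}$, and $\bar Q=Q_{\bar\pi}$. The norm defined by $\|g\|^2=\sum_a\mathbb E\,g(X,a,Y(a))^2$ dominates every $\|g\|_{Q_\pi}$. Set

$$M(g)=\sum_{t\le n}\{g(O_t)-Q_{k(t)}g\},\qquad V(g)=\sum_{k\le\tau}\mathrm{Var}_{Q_k}(g).$$

For a random $g$, these are evaluated at the realized function. We denote by $W(Z\mid\mathcal H)$ the $1$-Wasserstein distance between the conditional law of $Z$ and $\mathcal N(0,1)$. We call $Z_T$ *conditionally normal* if

$$\mathbb E\sup_z\big|\mathbb P(Z_T\le z\mid\mathcal H)-\Phi(z)\big|\to0.$$

This implies ordinary asymptotic normality.

**Assumption 1.** For some constants $c,C>0$, with probability tending to one, $\tau\ge cT$ and $\pi^{\mathrm e}\le C\tilde\pi$. Moreover, $v_0:=\mathbb E\min_a v^*(a,X)>0$.

**Assumption 2.** The functions $\pi^{\mathrm e}(a\mid\cdot)$, $\hat w(a,\cdot)$, and $\hat f(a,\cdot)$ lie in a fixed, uniformly bounded, pointwise measurable $p$-Donsker class $\mathcal C$. The errors $\|\hat w-\bar w\|_{\bar Q}$ and $\|\hat f-f^*\|_{\bar Q}$ are $o_p(1)$, and their product is $o_p(T^{-1/2})$.

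These assumptions are used only where stated. Neither requires $\bar\pi$ to converge, and the individual policies may be deterministic. By Cauchy–Schwarz, $\sigma^2(\pi)\ge v_0$ for every $\pi$.

**Remark 1 (Known Policies).** Suppose that the behavior policies are known, that they and $\pi^{\mathrm e}$ belong to a fixed Donsker class, and that $\bar\pi$ is bounded away from zero. Convex hulls preserve the Donsker property, so we may take $\hat w=\bar w$. No rate is then required of $\hat f$.

## 3 OPE under a Converging Policy

Fix $\pi^{\mathrm e}$, and let $\hat f_{k-1}\in[0,1]$ be fitted to the first $k-1$ displayed observations. The adaptive augmented inverse probability weighting (A2IPW) estimator averages

$$q_t=\sum_a\pi^{\mathrm e}(a\mid X_t)\hat f_{k(t)-1}(a,X_t)+\frac{\pi^{\mathrm e}(A_t\mid X_t)}{\pi_{k(t)}(A_t\mid X_t)}\{Y_t-\hat f_{k(t)-1}(A_t,X_t)\}.$$

The terms $q_t-\theta_0$ are martingale differences. The usual central limit theorem applies when their average conditional variance tends to a constant. Convergence of the policies and the fitted functions to fixed limits ensures this. Kato (2020) enforces it by weighting step $k$ with an estimate of $1/\sigma(\pi_k)$.

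The following design has no such limit, and Theorem 4 will show that the classical interval fails on it.

**Example 1.** There are two Bernoulli arms with means $\mu$ and $1/2$, and $T=2m$. The algorithm plays arm 1 for $m$ steps. It stays with arm 1 if the displayed mean exceeds $1/2$, and otherwise switches to arm 2. The target is $\mu$.

## 4 OPE from Dependent Samples under Secret Sample Splitting

### 4.1 Strategy

Fix $\delta\in(0,1]$ and nonnegative measurable *features* $\varphi_1,\varphi_2,\dots$ with $\sum_j\varphi_j\le1$. Before the experiment, draw independent uniform variables $U_j\in[0,1]$, and keep them from the algorithm. *Secret sample splitting* displays round $t$ with probability

$$e^{-\delta\xi(O_t)},\qquad\text{where }\ \xi=\sum_jU_j\varphi_j.$$

This is rejection sampling. Given $U$ and the past, $\tilde O_k$ has law

$$Q_k^\xi(do)=\frac{e^{-\delta\xi(o)}}{Q_ke^{-\delta\xi}}\,Q_k(do),$$

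and it is independent of the block of rounds withheld in step $k$. Later steps do not depend on that block. Thus, given $(\mathcal H,U)$, the withheld blocks are independent, and the law of block $k$ depends only on $(Q_k,\xi)$. The expected length of each step is at most $e^\delta$.

The density $dQ_k^\xi/dQ_k$ lies in $[e^{-\delta},e^\delta]$. Since a variance is a minimum of mean squared deviations,

$$e^{-\delta}\,\mathrm{Var}_{Q_k}(g)\le\mathrm{Var}_{Q_k^\xi}(g)\le e^{\delta}\,\mathrm{Var}_{Q_k}(g). \tag{2}$$

Relative to a run without withholding, the transcript has likelihood

$$L(u)=\prod_{k\le\tau}\frac{e^{-\delta\xi(\tilde O_k)}}{Q_ke^{-\delta\xi}}. \tag{3}$$

The scores of this likelihood are the martingales that we need to control. The next lemma shows that they are nearly normal given the transcript.

**Lemma 1.** Suppose that, given $U=u$, a transcript has a positive density $L(u)$ relative to a probability law free of $u$. Assume that $\log L$ is twice continuously differentiable in $u_1,\dots,u_J$, and that it and these derivatives are bounded. Let $d_j$ be $\mathcal H$-measurable with $|d_j|\le b_j$ for constants $b_j$. Define

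$$D=\sum_{j\le J}d_j\,\partial_{u_j},\qquad S=\delta^{-1}D\log L,\qquad I=-\delta^{-2}D^2\log L.$$

Then, with $S$ and $I$ evaluated at $U$, every $E\in\mathcal H$ satisfies

$$\mathbb E\big[1_E\,W(S\mid\mathcal H)\big]\le\frac4\delta\sum_jb_j+\mathbb E\big[1_E|I-1|\big].$$

*Proof.* Let $F$ be a bounded function of the transcript and $u$, with a bounded continuous derivative in $u_j$. Then

$$\partial_{u_j}\mathbb E[F\mid U=u]=\mathbb E\big[\partial_{u_j}F+F\,\partial_{u_j}\log L\mid U=u\big].$$

Integrating over $u_j\in[0,1]$ and then over the other coordinates gives

$$\big|\mathbb E[\partial_{u_j}F+F\,\partial_{u_j}\log L]\big|\le2\sup|F|. \tag{4}$$

The function $\chi(z)=\int_0^z\mathrm{sign}\{\Phi(y)-\mathbb P(S\le y\mid\mathcal H)\}\,dy$ is $1$-Lipschitz and attains $W(S\mid\mathcal H)$. Let $s$ solve its Stein equation (Proposition 1 in Appendix A). Then $s$ depends only on the transcript, $|s|\le2$, $|s'|\le1$, and

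$$W(S\mid\mathcal H)=\mathbb E[s'(S)-S\,s(S)\mid\mathcal H].$$

Apply (4) to $F=1_Ed_js(S)$ and sum over $j$. Since $DS=-\delta I$,

$$\delta\,\big|\mathbb E[1_E\{S\,s(S)-I\,s'(S)\}]\big|\le4\sum_jb_j.$$

Replacing $I$ by $1$ changes the expectation by at most $\mathbb E[1_E|I-1|]$. ∎

### 4.2 Normal Approximation: Case with Finitely Many Features

The following theorem does not use the bandit structure. The $Q_k$ may be any laws on a measurable space, each chosen from $R$ and the earlier displayed observations.

**Theorem 1 (Normality without Convergence of the Variance).** Use secret sample splitting with any algorithm. Let $g=\sum_{j\le J}c_j\varphi_j$ have $\mathcal H$-measurable coefficients. Let $E\in\mathcal H$ be an event on which $V(g)>0$ and $|c_j|\le b_j\sqrt{V(g)}$, for constants $b_j$. Then

$$\mathbb E\left[1_E\,W\!\left(\frac{M(g)}{\sqrt{V(g)}}\,\middle|\,\mathcal H\right)\right]\le\frac4\delta\sum_jb_j+4\sqrt\delta.$$

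*Proof.* Apply Lemma 1 to (3), with $d_j=-c_j/\sqrt{V(g)}$ on $E$ and $d_j=0$ elsewhere. On $E$, differentiation gives

$$S=\frac{\sum_{k\le\tau}\{g(\tilde O_k)-Q_k^\xi g\}}{\sqrt{V(g)}},\qquad I=\frac{\sum_{k\le\tau}\mathrm{Var}_{Q_k^\xi}(g)}{V(g)}.$$

By (2), $|I-1|\le e^\delta-1$.

We now restore the withheld rounds. First fix $g$, $Q_k$, and $\xi$. Let $B_k$ be the sum of $g(O_t)-Q_kg$ over the rounds withheld in step $k$. By Wald's identities, the full sum $B_k+g(\tilde O_k)-Q_kg$ has mean zero and variance at most $e^\delta\mathrm{Var}_{Q_k}(g)$. Since $B_k$ and $\tilde O_k$ are independent, (2) gives

$$\mathbb EB_k=Q_kg-Q_k^\xi g,\qquad \mathrm{Var}(B_k)\le(e^\delta-e^{-\delta})\,\mathrm{Var}_{Q_k}(g).$$

Conditioning on $(\mathcal H,U)$ fixes $g$ and leaves the blocks independent with these moments. Hence, on $E$,

$$M(g)=\sqrt{V(g)}\,S+\sum_{k\le\tau}\big(B_k-\mathbb E[B_k\mid\mathcal H,U]\big),$$

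and the last sum has conditional second moment at most $(e^\delta-e^{-\delta})V(g)$. The triangle inequality for $W$ completes the proof, because $e^\delta-1+\sqrt{e^\delta-e^{-\delta}}\le4\sqrt\delta$ for $\delta\le1$. ∎

Observe that $M(g)$ is centered at the true environment, and that neither $M(g)$ nor $V(g)$ involves the secret. In the setting of Kato (2020), one secret number therefore replaces standardization.

**Corollary 1 (Unweighted A2IPW).** Let $\pi^{\mathrm e}$ be fixed. Suppose that $\pi^{\mathrm e}\le C\pi_k$ for all $k$, $\tau\ge cT$, and $v_0>0$. Append $q_t$ to $O_t$, and use the single feature $\varphi_1=(q+C)/(1+2C)$. If $\delta\to0$ and $\delta\sqrt T\to\infty$, then the ordinary $t$-statistic of $q_1,\dots,q_n$ for $\theta_0$ is conditionally normal.

*Proof.* We have $M(q)=\sum_t(q_t-\theta_0)$ and $V(q)\ge cv_0T$. Theorem 1 applies to $\varphi_1$ with $b_1=O(T^{-1/2})$, and $M/\sqrt V$ is the same for $q$ and $\varphi_1$. The martingale law of large numbers and $n-\tau=o_p(T)$ give $\sum_t(q_t-\bar q)^2=V(q)+o_p(T)$, where $\bar q$ is the sample mean. ∎

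This corollary uses only the logged propensities. It needs no evaluation data, no Donsker condition, and no consistency of $\hat f_k$. The next one also dispenses with overlap.

**Corollary 2 (Sample Means).** Suppose that there are no covariates and that each $\pi_k$ selects one arm, possibly using $R$. Let the arms have means $\mu_a$ and variances $\sigma_a^2>0$. Use the $2K$ features $1[A=a]Y$ and $1[A=a](1-Y)$. Let $N_a$ and $n_a$ count the displayed and logged pulls of arm $a$. Let $\lambda\ne0$ be any $\mathcal H$-measurable vector. If $\delta\to0$ and $\delta^2\min_{a:\lambda_a\neq0}N_a\to\infty$ in probability, then

$$\frac{\sum_a\lambda_a(\bar Y_a-\mu_a)}{(\sum_a\lambda_a^2\hat\sigma_a^2/n_a)^{1/2}}$$

is conditionally normal. Here $\bar Y_a$ and $\hat\sigma_a^2$ are computed from all logged pulls.

*Proof.* Choose $v=v_T$ with $\delta^2v\to\infty$ such that

$$E=\{\sigma_a^2N_a\ge v\text{ whenever }\lambda_a\ne0\}$$

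has probability tending to one. Take $g(a,y)=\lambda_a(y-\mu_a)/N_a$, so that $V(g)=\sum_a\lambda_a^2\sigma_a^2/N_a$. On $E$, each coefficient of $g$ is at most $\sqrt{V(g)/v}$ in absolute value. Theorem 1 gives the bound

$$8K/(\delta\sqrt v)+4\sqrt\delta. \tag{5}$$

Now $M(g)=\sum_a\lambda_a(n_a/N_a)(\bar Y_a-\mu_a)$. Also $n_a\ge N_a$ and $\mathbb E[n_a/N_a\mid\mathcal H]\le e^\delta$, so $n_a/N_a\to1$ in probability. The same argument for one arm shows that $\sqrt{N_a}(\bar Y_a-\mu_a)=O_p(1)$ on $\{\lambda_a\ne0\}$. On that event, $\hat\sigma_a$ is consistent by the strong law for the reward sequence of arm $a$. The stated statistic thus differs from $M(g)/\sqrt{V(g)}$ by $o_p(1)$. ∎

For example, $\lambda$ may select the arm that looks best in the transcript. No correction for this selection is needed.

### 4.3 Normal Approximation: Case with an Estimated Score

The efficient score depends on unknown functions, so we use features with dense span. Let $B_1,B_2,\dots$ enumerate a countable algebra generating the Borel sets of the observation space, and put

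$$\varphi_j=2^{-j}1_{B_j}. \tag{6}$$

Their span is dense in $L^2$ of every finite Borel measure. The choice therefore requires no knowledge of the environment.

**Theorem 2 (Validity of the i.i.d. Interval).** Use the features (6), with $\delta\to0$ and $\delta\sqrt T\to\infty$. For every sequence of algorithms and estimators satisfying Assumptions 1 and 2, $Z_T$ is conditionally normal and $\hat\sigma^2=\sigma^2(\tilde\pi)+o_p(1)$. In particular,

$$\mathbb P(\theta_0\in\mathrm{CI}_T\mid\mathcal H)\xrightarrow{\mathrm p}1-\alpha.$$

The proof is in Appendix B.

**Remark 2 (Comparison with Standardization).** For any weights $\omega_k$ summing to one, Cauchy–Schwarz gives $\sum_k\omega_k^2/\pi_k\ge1/(\tau\tilde\pi)$ and $\sum_k\omega_k^2\ge1/\tau$. Hence, on every realization,

$$\sum_k\omega_k^2\,\sigma^2(\pi_k)\ge\sigma^2(\tilde\pi)/\tau.$$

For $\omega_k\propto1/\sigma(\pi_k)$, the left side is the squared standard error of the standardized estimator. The ratio of the two sides is unbounded. To see this, take two covariate values, and let the probabilities of the target action alternate between $(1,\epsilon)$ and $(\epsilon,1)$. Each $\sigma^2(\pi_k)$ has order $1/\epsilon$, while $\sigma^2(\tilde\pi)$ stays bounded.

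### 4.4 Cost to the Bandit Algorithm

Let $\mathbb P_0$ be the law of the transcript without withholding, in the same environment. Let $\Delta(\pi)\in[0,1]$ be the gap between the optimal value and the value of $\pi$.

**Theorem 3 (Transfer of Guarantees).** Put $\kappa=T\delta^2/8$. Under secret sample splitting, every algorithm satisfies the following.

(i) $\mathbb E[n-\tau]\le(e^\delta-1)T$.

(ii) The Kullback–Leibler divergence of the transcript law from $\mathbb P_0$ is at most $\kappa$. If $E\in\mathcal H$ and $\mathbb P_0(E)\le e^{-\ell}$ with $\ell\ge\kappa$, then

$$\mathbb P(E)\le\exp\{-(\sqrt\ell-\sqrt\kappa)^2\}.$$

(iii) The regret over all logged rounds satisfies

$$\mathbb E\Big[\sum_{t\le n}\Delta(\pi_{k(t)})\,\Big|\,\mathcal H\Big]\le e^\delta\sum_{k\le\tau}\Delta(\pi_k).$$

(iv) In the setting of Corollary 2, the transcript given $U$ is an ordinary run in an i.i.d. environment whose means are within $\delta/4$ of the true means.

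*Proof.* Parts (i) and (iii) follow from the bound on the expected length of a step.

For (ii), let $\Lambda_k(r)=\log Q_ke^{-r\delta\xi}$. Since $\Lambda_k''\le\delta^2/4$, the function $\Lambda_k(r)-r^2\delta^2/8$ is concave and vanishes at zero. Thus

$$\Lambda_k(r)-r\Lambda_k(1)\le r(r-1)\delta^2/8\qquad(r\ge1).$$

Iterated conditioning in (3) gives $\mathbb E_0L(u)^r\le e^{r(r-1)\kappa}$. Letting $r\downarrow1$ bounds the divergence for each $u$, and convexity bounds it for the mixture. Hölder's inequality, used as in Mironov (2017), gives

$$\mathbb P(E\mid U)\le\exp\{(r-1)\kappa-(1-1/r)\ell\}.$$

Take $r=\sqrt{\ell/\kappa}$.

For (iv), the displayed law of each arm is its true law tilted by $e^{-\delta\xi}$. The derivative of its mean in $\delta$ is $-\mathrm{Cov}(Y,\xi)$, which is at most $1/4$ in absolute value. ∎

For instance, take $\delta=\sqrt{(\log\log T)/T}$. Then $O(\sqrt{T\log\log T})$ rounds are withheld on average. Any guarantee that fails with probability at most $T^{-\beta}$ now fails with probability at most $T^{-\beta+o(1)}$. If the guarantee is a regret bound $B_T$, then (iii) and Markov's inequality give regret at most $(1+o(1))B_T$ with probability tending to one. The algorithm need not be robust to misspecification.

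Part (iv) covers arms that are pulled only logarithmically often. With $\delta=(\log T)^{-1/4}$, Corollary 2 applies to every arm with at least order $\log T$ pulls. For Bernoulli arms, an expected regret bound $(c(\mu)+o(1))\log T$ keeps its leading constant at any instance with a unique best arm, provided that it holds locally uniformly with $c$ continuous.

**Remark 3 (Ordinary Splitting).** Suppose that a fraction $r$ of an i.i.d. sample is displayed independently of its values. The conditional mean of the full-sample $t$-statistic then has order $\sqrt r$. Conditional normality requires $r\to0$, whereas secret splitting displays a fraction tending to one.

The condition $\delta\sqrt T\to\infty$ is sharp among all withholding schemes, even for unconditional coverage.

**Theorem 4 (Necessity).** In Example 1, consider any withholding scheme with $\mathbb E[n-T]=o(T)$ uniformly over $\mu\in[1/4,3/4]$. Suppose that one of the following also holds uniformly:

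(a) $\mathbb E[n-T]=O(\sqrt T)$;

(b) the Kullback–Leibler divergence of the transcript law from $\mathbb P_0$ is $O(1)$.

Then, for every $\alpha\in(0,1)$, there is an $h\in\mathbb R$ such that the coverage of the classical interval at $\mu=1/2+h/(2\sqrt m)$ does not converge to $1-\alpha$.

The proof is in Appendix C. By contrast, (5) is uniform over these means, and it tends to zero however slowly $\delta\sqrt T$ diverges.

### 4.5 Validity and Efficiency without Withholding

For a log that has already been collected, variation of the environment can take the place of the secret. Fix any environment $(p,P)$. Take the features (6) and analogous features $\varphi_j^0$ on the covariate space. For $u=(u_j^0,u_j)_{j\ge1}$ with coordinates in $[0,1]$, define

$$p_u(dx)\propto e^{\sum_ju_j^0\varphi_j^0(x)}\,p(dx),\qquad P_u(dy\mid a,x)\propto e^{\sum_ju_j\varphi_j(x,a,y)}\,P(dy\mid a,x).$$

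Let $\nu$ be the product uniform measure on $u$.

**Theorem 5 (Almost Every Environment).** Run any sequence of algorithms without withholding. Suppose that Assumptions 1 and 2 hold in $\nu$-almost every environment, with the same $c$, $C$, and $\mathcal C$. Let $\nu(B)>0$, and draw the environment from $\nu(\cdot\mid B)$.

(a) We have $Z_T\xrightarrow{\mathrm d}\mathcal N(0,1)$. Consequently, for $\nu$-almost every $u$,

$$\liminf_T\mathbb P_u(\theta_0\in\mathrm{CI}_T)\le1-\alpha\le\limsup_T\mathbb P_u(\theta_0\in\mathrm{CI}_T),$$

and if $Z_T$ converges in distribution under $u$, its limit is $\mathcal N(0,1)$.

(b) Let $\mathrm{CI}'_T$ be any interval computed from the transcript, with $\liminf_T\mathbb P_u(\theta_0\in\mathrm{CI}'_T)\ge1-\alpha$ for all $u\in B$. Then

$$\liminf_T\mathbb E\big[\,|\mathrm{CI}'_T|/|\mathrm{CI}_T|\,\big]\ge1.$$

The proof is in Appendix D. Part (b) identifies $\sigma^2(\tilde\pi)$ as the efficiency benchmark even when it remains random. Part (a) does not assert that coverage converges at a given environment. That stronger conclusion is what secret splitting provides.

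## 5 Main Algorithm: OPE with Secret Sample Splitting

**Algorithm 1.**

1. Choose the features and $\delta$ with $T^{-1/2}\ll\delta\ll1$. Draw the secret $U$.
2. In each round, act with the current policy and log $O_t$.
3. With probability $e^{-\delta\xi(O_t)}$, update the bandit algorithm with $O_t$. Otherwise, leave its state and step counter unchanged.
4. Choose when to stop and which policy to evaluate from the displayed rounds only.
5. Fit $\hat f$ and $\hat w$ on the complete log, and report (1).

The last step does not use $U$. Until step 4 is complete, the secret and the withheld rounds must be hidden from everyone who influences the experiment.

## 6 Conclusion

Withholding a vanishing fraction of a bandit log from the algorithm restores classical inference, including inference after stopping and selection. The policies need not converge, and the scores need not be standardized.

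The method requires control over the data supplied to the algorithm. Theorem 2 also needs a Donsker condition, although Theorem 1 and its corollaries do not. Finally, the bound of Theorem 1 decays like $1/(\delta\sqrt T)$ when $V(g)$ has order $T$. The smallest admissible $\delta$ therefore gives a slow guarantee, and we have not studied its tuning in finite samples.

## Appendix A Preliminaries

### A.1 Mathematical Tools

**Proposition 1** (Chen et al., 2011, Lemma 2.4). Let $\chi$ be $1$-Lipschitz and $N\sim\mathcal N(0,1)$. The bounded solution of $s'(z)-zs(z)=\chi(z)-\mathbb E\chi(N)$ is continuously differentiable, with $|s|\le2$ and $|s'|\le1$.

We also use the standard fact that the Kolmogorov distance to $\mathcal N(0,1)$ is at most the square root of the $1$-Wasserstein distance. Further, if $\mathbb P(|Z-Z'|>x)\le x$, then the expected conditional Kolmogorov distances of $Z$ and $Z'$ to $\mathcal N(0,1)$ differ by at most $2x$. Thus $Z_T$ is conditionally normal whenever there are conditionally normal $Z_{T,\eta}$ such that

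$$\lim_{\eta\downarrow0}\limsup_T\mathbb P(|Z_T-Z_{T,\eta}|>x)=0\quad\text{for all }x>0. \tag{7}$$

**Proposition 2** (van der Vaart and Wellner, 1996, Sections 2.3 and 2.10; Ledoux and Talagrand, 1991, Corollary 3.19). Let $\mathcal G$ be a uniformly bounded, suitably measurable Donsker class for i.i.d. variables $\zeta_t$. Let $\varepsilon_t$ be independent random signs. Then $\mathbb E\sup_g|\sum_{t\le T}\varepsilon_tg(\zeta_t)|=O(\sqrt T)$, and

$$\lim_{\eta\downarrow0}\limsup_T\frac1{\sqrt T}\,\mathbb E\sup_{\|g-g'\|_{L^2}\le\eta}\Big|\sum_{t\le T}\varepsilon_t(g-g')(\zeta_t)\Big|=0.$$

The $L^2$ covering numbers satisfy $\eta^2\log N(\eta)\to0$. Convex hulls, finite unions, and Lipschitz functions of finitely many such classes are again Donsker.

### A.2 Martingale Bounds

**Proposition 3** (Freedman, 1975). A martingale $M$ started at zero, with increments bounded by $b$ and predictable quadratic variation $\langle M\rangle$, satisfies

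$$\mathbb P(|M|\ge x,\ \langle M\rangle\le v)\le2\exp\{-x^2/(2v+2bx)\}.$$

The next lemma uses the sequential symmetrization of Rakhlin et al. (2011).

**Lemma 2.** Let $\mathcal G$ be a uniformly bounded class of functions of $(x,a,y)$ whose section at each $a$ satisfies Proposition 2 for $(X,Y(a))$. Consider any sequence of algorithms, either without withholding or under secret splitting with $\delta\to0$. Then $\sup_{g\in\mathcal G}|M(g)|=O_p(\sqrt T)$, and for every $x>0$,

$$\lim_{\eta\downarrow0}\limsup_T\mathbb P\Big(\sup_{g,g'\in\mathcal G:\ \|g-g'\|_{\bar Q}\le\eta}|M(g-g')|>x\sqrt T\Big)=0.$$

*Proof.* Since $\mathbb P(n>2T)\le e^\delta-1$, we may truncate the log after $2T$ rounds. Condition on $(R,U)$. Let $\zeta_t$ contain $X_t$, all potential rewards, and the auxiliary uniform variables used in round $t$. These vectors are i.i.d.

Fix an action $a$. Write $g_a(\zeta_t)=g(X_t,a,Y_t(a))$ and $\beta_t(\zeta_{<t},\zeta_t)=1[t\le n,A_t=a]$. Then $M(g)$ is the sum over $a$ of

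$$M_a(g)=\sum_{t\le2T}\big\{g_a(\zeta_t)\beta_t-\mathbb E[g_a(\zeta_t)\beta_t\mid\zeta_{<t}]\big\}.$$

Draw independent copies $\zeta_t^+,\zeta_t^-$ and signs $\varepsilon_t$, and run the experiment on $\zeta_t=\zeta_t^{\varepsilon_t}$. The unused copies are i.i.d. and independent of the used ones. For any class $\mathcal A$, Jensen's inequality therefore gives

$$\mathbb E\sup_{\mathcal A}|M_a(g)|\le\mathbb E\sup_{\mathcal A}\Big|\sum_t\varepsilon_t\{g_a(\zeta_t^+)\beta_t^+-g_a(\zeta_t^-)\beta_t^-\}\Big|,$$

where $\beta_t^\pm=\beta_t(\zeta_{<t},\zeta_t^\pm)$.

Given all the pairs, $e_t=\varepsilon_t\beta_t^+$ is a martingale difference sequence bounded by one. The function $e\mapsto\sup_{\mathcal A}|\sum_te_tg_a(\zeta_t^+)|$ is convex. Replacing $e_{2T},e_{2T-1},\dots,e_1$ in turn by fresh signs can only increase its expectation. The same holds for the other copies, so

$$\mathbb E\sup_{\mathcal A}|M(g)|\le2\sum_a\mathbb E\sup_{\mathcal A}\Big|\sum_{t\le2T}\varepsilon_tg_a(\zeta_t^+)\Big|.$$

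By Proposition 2, this proves the first claim. It also proves the second with $\|\cdot\|$ in place of $\|\cdot\|_{\bar Q}$.

To pass to the random norm, take an $\eta$-net for $\|\cdot\|$ of size $N(\eta)$, with $\eta^2\log N(\eta)\to0$. The error of replacing $g,g'$ by net points $g_i,g_j$ has just been controlled. If $\|g-g'\|_{\bar Q}\le\eta$, then $\|g_i-g_j\|_{\bar Q}\le3\eta$, and hence $\langle M(g_i-g_j)\rangle\le18\eta^2T$. By Proposition 3, the probability that any such pair has $|M(g_i-g_j)|>x\sqrt T$ is asymptotically at most $2N(\eta)^2e^{-x^2/(36\eta^2)}$. This tends to zero with $\eta$. ∎

## Appendix B Proof of Theorem 2

We work on the event in Assumption 1. Let $\Psi$ consist of the functions

$$(x,a,y)\mapsto\sum_be_b(x)f'_b(x)+w_a(x)\{y-f_a(x)\},$$

with all components in $\mathcal C\cup\{f^*(1,\cdot),\dots,f^*(K,\cdot)\}$. It contains $\hat\psi$. By Proposition 2, Lemma 2 applies to $\Psi$ and to its class of squares.

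### Step 1: Expansion of the estimator

Direct calculation and Assumption 2 give

$$\hat\theta-\theta_0=\frac{M(\hat\psi)}n+\bar Q\big[(\bar w-\hat w)(\hat f-f^*)\big]=\frac{M(\hat\psi)}n+o_p(T^{-1/2}).$$

Let $\psi^*$ be the score formed from $f^*$ and $w^*=\pi^{\mathrm e}/\tilde\pi$. It is bounded and $\mathcal H$-measurable, and $Q_k\psi^*=\theta_0$ for every $k$. Hence

$$V(\psi^*)=\tau\,\sigma^2(\tilde\pi)\ge cv_0T.$$

The total variation distance between $\bar Q$ and $\tilde Q$ is at most $(n-\tau)/n=o_p(1)$. Moreover, $\bar w\le Cn/\tau$ and

$$\bar Q|\bar w-w^*|=\int\sum_aw^*\,|\tilde\pi-\bar\pi|\,dp=o_p(1).$$

Together with Assumption 2 and $\pi^{\mathrm e}\le(Cn/\tau)\bar\pi$, these bounds show that $\hat\psi-\psi^*$ tends to zero in probability in both $L^2(\bar Q)$ and $L^2(\tilde Q)$. Lemma 2 then yields

$$\hat\sigma^2=\tilde Q(\psi^*)^2-\theta_0^2+o_p(1)=\sigma^2(\tilde\pi)+o_p(1).$$

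Since $M(\hat\psi)=O_p(\sqrt T)$,

$$Z_T=M(\hat\psi)/\sqrt{V(\psi^*)}+o_p(1). \tag{8}$$

### Step 2: Reduction to finitely many features

Fix a small $\eta>0$ and an $\eta$-net $\psi_1,\dots,\psi_m$ of $\Psi$ for $\|\cdot\|$. Let $i^*$ be the first index minimizing $\|\psi_i-\psi^*\|_{\tilde Q}$. This index is $\mathcal H$-measurable. Some net point is within $\eta$ of $\hat\psi$, so Step 1 gives

$$\|\psi_{i^*}-\psi^*\|_{\tilde Q}\le\eta+o_p(1),\qquad\|\psi_{i^*}-\hat\psi\|_{\bar Q}\le\eta+o_p(1).$$

Choose finite linear combinations $g_i$ of the features with $\|g_i-\psi_i\|\le\eta/m$. For fixed $g$, orthogonality of martingale increments gives $\mathbb EM(g)^2\le eT\|g\|^2$. Therefore

$$\mathbb E\max_i|M(g_i-\psi_i)|\le\eta\sqrt{eT}.$$

The map $g\mapsto\sqrt{V(g)}$ is a seminorm bounded by $\sqrt T\|g\|_{\tilde Q}$, so

$$\big|\sqrt{V(g_{i^*})}-\sqrt{V(\psi^*)}\big|\le(2\eta+o_p(1))\sqrt T.$$

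These bounds, Lemma 2, and (8) prove (7) for $Z_{T,\eta}=M(g_{i^*})/\sqrt{V(g_{i^*})}$.

### Step 3: Application of Theorem 1

For small fixed $\eta$, the event $E=\{V(g_{i^*})\ge cv_0T/2\}$ belongs to $\mathcal H$ and has probability tending to one. The list $g_1,\dots,g_m$ does not depend on $T$. Theorem 1 thus applies with $\sum_jb_j=O(T^{-1/2})$, and its bound tends to zero. Each $Z_{T,\eta}$ is conditionally normal, and by (7) so is $Z_T$. ∎

## Appendix C Proof of Theorem 4

### Step 1: The limiting coverage

Let $Y_1,Y_2,\dots$ be the successive rewards of arm 1, and let $G$ be the event that the algorithm stays with it. Choose $m'=m+o(m)$, with $m'\ge m$, such that the first stage ends by round $m'$ with probability tending to one, uniformly in $\mu$. Let $G'$ be the intersection of that event with $G$. Define

$$Z_1=\frac2{\sqrt m}\sum_{i\le m'}\big(Y_i-\tfrac12\big),\qquad Z_2=\frac2{\sqrt m}\sum_{m'<i\le2m}\big(Y_i-\tfrac12\big).$$

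The event $G'$ depends only on the first $m'$ rewards and the private randomness. Hence $Z_2$ is independent of $(Z_1,1_{G'})$.

Pass to a subsequence along which $(Z_1,1_{G'})$ converges in law under $h=0$. Let $\rho(z)\in[0,1]$ be the conditional mean of the second limiting coordinate given the first. The log-likelihood ratio of the first $m'$ rewards is $hZ_1-h^2/2+o_p(1)$. By Le Cam's third lemma, under every $h$ the limit has $Z_1\sim\mathcal N(h,1)$ and the same function $\rho$.

By Kolmogorov's maximal inequality, the $t$-statistic is $Z_1-h+o_p(1)$ on $G^c$ and $(Z_1+Z_2-2h)/\sqrt2+o_p(1)$ on $G$. The limiting coverage is therefore $1-\alpha+(\rho*\gamma)(h)$, where

$$\gamma(y)=\Phi'(y)\big\{\mathbb P(|y+N|\le\sqrt2z_\alpha)-1[|y|\le z_\alpha]\big\},\qquad N\sim\mathcal N(0,1).$$

The function $\gamma$ is even, has integral zero, and has the sign of $y^2-z_\alpha^2$ almost everywhere. Thus $\int y^2\gamma(y)\,dy>0$.

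### Step 2: The algorithm still responds to $h$

Let $\bar\rho=\rho*\Phi'$, so that $\bar\rho(h)=\lim\mathbb P_h(G)$. We claim that

$$\bar\rho(-\infty)=0,\qquad\bar\rho(+\infty)=1. \tag{9}$$

Under (a), the displayed first-stage sum differs from $\sum_{i\le m}Y_i$ by at most $n-T$. Markov's inequality gives $1-\bar\rho(h)\le\Phi(-h/2)+O(1/h)$ for $h>0$.

Under (b), let $\kappa_0$ bound the divergence. Without withholding, the probability of $G^c$ tends to $\Phi(-h)$. Data processing gives

$$1-\bar\rho(h)\le\frac{\kappa_0+\log2}{\log(1/\Phi(-h))}.$$

The arguments for negative $h$ are symmetric, which proves (9).

### Step 3: Contradiction

Suppose that coverage converges to $1-\alpha$ for every $h$. Then $\rho*\gamma=0$, and hence $\bar\rho*\gamma=0$. Put

$$\Gamma(y)=\int_{-\infty}^y(y-x)\gamma(x)\,dx.$$

Since $\int\gamma=\int x\gamma(x)\,dx=0$, this function is integrable, and $\int\Gamma=\frac12\int y^2\gamma(y)\,dy>0$. The bounded function $\bar\rho*\Gamma$ has second derivative $\bar\rho*\gamma=0$, so it is constant. By (9), however, its limits at $-\infty$ and $+\infty$ are $0$ and $\int\Gamma$. ∎

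## Appendix D Proof of Theorem 5

Draw $U\sim\nu$. Here $n=\tau$, and $M$, $\bar Q$, and $\sigma^2$ refer to environment $U$. Write $f_u$ and $v_u$ for the reward mean and variance in environment $u$. The density of each tilt lies in $[e^{-1},e]$, so the $L^2$ norms of all these environments are uniformly equivalent. Also, $v_0$ is bounded below uniformly in $u$.

### Step 1: Revealing the coarse part of the environment

Choose negative powers of two $\delta=\delta_T$ with $\delta\to0$ and $\delta\sqrt T\to\infty$. Write

$$U=U^\circ+\delta U',\qquad U^\circ=\delta\lfloor U/\delta\rfloor,$$

coordinatewise. Then $U'\sim\nu$ is independent of $U^\circ$. In this proof, enlarge $\mathcal H$ to contain $U^\circ$.

For functions $g_0(x)$ and $g(x,a,y)$, define

$$S(g_0,g)=\sum_{t\le\tau}\big\{g_0(X_t)-p_Ug_0+g(O_t)-P_U(g\mid A_t,X_t)\big\},$$

$$V_u(g_0,g)=\sum_{t\le\tau}\big\{\mathrm{Var}_{p_u}(g_0)+\mathrm{Var}_{P_u}(g\mid A_t,X_t)\big\}.$$

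Consider the likelihood of the log relative to environment $U^\circ$, as a function of $U'$. The policy factors cancel, leaving a product of exponential tilts. If $D$ is the direction given by the coefficients of finite feature combinations $(g_0,g)$, then

$$D\log L=\delta\,S(g_0,g),\qquad D^2\log L=-\delta^2\,V_U(g_0,g).$$

As in (2), $e^{-\delta}V_{U^\circ}\le V_U\le e^\delta V_{U^\circ}$, and $V_{U^\circ}$ is $\mathcal H$-measurable. Lemma 1 therefore gives the following fact.

> $(\ast)$ Suppose that $(g_0,g)$ is chosen $\mathcal H$-measurably from a fixed finite list of feature combinations, and that $V_{U^\circ}(g_0,g)\ge c'T$ with probability tending to one, for some $c'>0$. Then $S(g_0,g)/\sqrt{V_{U^\circ}(g_0,g)}$ is conditionally normal.

### Step 2: Approximation of $Z_T$

Step 1 of Appendix B holds in almost every environment and gives (8).

The pairs $(k,w)$ with $k=\sum_be_bf_b$ and all components in $\mathcal C$ form a totally bounded set in $L^2(p)$. Take an $\eta$-net $(k_i,w_i)_{i\le m}$. Choose $i^*$ to minimize

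$$\Big\|k_i-\sum_a\pi^{\mathrm e}f_{U^\circ}\Big\|_p+\|w_i-w^*\|_{p\otimes\bar\pi}.$$

This choice is $\mathcal H$-measurable. Since $|f_U-f_{U^\circ}|\le\delta/4$, Assumptions 1 and 2 show that the minimum is $O(\eta)+o_p(1)$. Hence $\hat\psi$ is within $O(\eta)+o_p(1)$, in $L^2(\bar Q)$, of

$$\psi_{i^*}=k_{i^*}+w_{i^*}(y-f_U).$$

Lemma 2, applied in each fixed environment, controls $M(\hat\psi-\psi_{i^*})$. Moreover, $M(\psi_{i^*})=S(k_{i^*},w_{i^*}y)$. The martingale law of large numbers, applied to the finitely many net points, gives

$$V_U(k_{i^*},w_{i^*}y)=\tau\big\{\mathrm{Var}_{p_U}(k_{i^*})+\bar Q(w_{i^*}^2v_U)\big\}+o_p(T)=\tau\sigma^2(\bar\pi)+(O(\eta)+o_p(1))T.$$

Replace each $(k_i,w_iy)$ by finite feature combinations within $\eta/m$ in the norms of the base environment. For fixed functions,

$$\mathbb ES(g_0,g)^2=\mathbb EV_U(g_0,g)\le e^2T\big(\|g_0\|_p^2+\|g\|^2\big),$$

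and $\sqrt{V_U}$ is a seminorm. The largest resulting changes in $S$ and $\sqrt{V_U}$ over the list thus have expectation $O(\eta\sqrt T)$.

Let $Z_{T,\eta}$ be $S/\sqrt{V_{U^\circ}}$ at the selected feature combinations. It is conditionally normal by $(\ast)$ for small $\eta$. The preceding bounds prove (7) in almost every environment. The reverse Fatou lemma and dominated convergence then prove (7) under the mixture. Hence $Z_T$ is conditionally normal given the enlarged $\mathcal H$.

### Step 3: Conclusion

Martingale convergence gives $\mathbb E[1_B(U)\mid U^\circ]\to1_B(U)$ in $L^1$. The approximating variable is $\mathcal H$-measurable, so Step 2 yields

$$\mathbb P(Z_T\le z,\ U\in B)\to\nu(B)\,\Phi(z).$$

This is the first statement of (a).

If the set on which the upper limit of coverage is below $1-\alpha$ had positive measure, taking it as $B$ would contradict the reverse Fatou lemma. Fatou's lemma treats the lower limit in the same way. The same argument applies to $\mathbb E_u\chi(Z_T)$ for a countable family of bounded continuous functions $\chi$ that determines probability laws. Thus any limit law is normal for almost every $u$.

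For (b), let $r_T=|\mathrm{CI}'_T|/|\mathrm{CI}_T|$. The event $\theta_0\in\mathrm{CI}'_T$ says that $Z_T$ lies in an $\mathcal H$-measurable interval of length $2z_\alpha r_T$. Conditional normality, the approximation of $1_B$, and the concavity of $\Phi$ on $[0,\infty)$ give

$$\mathbb P(\theta_0\in\mathrm{CI}'_T\mid U\in B)\le2\Phi\big(z_\alpha\,\mathbb E[r_T\mid U\in B]\big)-1+o(1).$$

By Fatou's lemma, the left side has lower limit at least $1-\alpha$. Therefore $\liminf_T\mathbb E[r_T\mid U\in B]\ge1$. ∎
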